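\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\val}{val}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pk}{\mathbf{P}}
\newcommand{\Cc}{\mathcal{C}}
\numberwithin{equation}{section}

\title{Sharp rates for volume interpolation in swing options\\ with application to Convex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backward schemes for swing options can be made cheaper by computing the continuation value at $m$ volume levels only and interpolating in between. We determine the worst-case error of this interpolation at one date, when the levels are chosen optimally for the contract. The model has $d$ Brownian factors with fixed positive volatility, Lipschitz payoffs and at least a constant multiple of $m$ exercise dates. The uniform error on a cube, divided by the number of dates, is of exact order $m^{-5/3}$ for $d=1$ and $m^{-(d+2)/(d+1)}$ for $d\ge2$. The lower bounds use affine payoffs and hold for piecewise polynomials of any fixed degree. We also obtain the sharp $\mathbb{L}^r$ rates and their dependence on the volatility. For convex payoffs, we deduce the worst-case number of hyperplanes needed when one max-affine network is used per level, and show that a single network with one more input needs polynomially fewer.
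\end{abstract}

\section*{Introduction}
The value of a \emph{Swing} (or \emph{Take-or-Pay}) contract depends on the market factors $x\in\R^d$ and on the volume $Q$ already purchased. It is concave in $Q$ and, in many models, convex in $x$. Lemaire, Pag\`es and Yeo \cite{LPY} use the second property. They approximate the continuation value by a \emph{Convex Network}, whose basic form is a maximum of $n$ affine functions, with uniform error $\mathcal{O}(n^{-2/d})$. Their scheme needs a separate network for each volume. In their discussion of its cost, they suggest keeping a few volumes and interpolating, and they leave the matter for another study. In this paper, we find how much can be saved in this way.

\emph{Volume grids} are standard in the valuation of swing and storage contracts \cite{BE,BdJ}. For integer constraints, the value is affine between consecutive integer volumes \cite{BBP}, so about as many levels as there are dates give no error. For $m$ levels, two classical rates serve as benchmarks. Equally spaced levels give $\mathcal{O}(m^{-1})$, because the value is Lipschitz. For one fixed $x$, levels adapted to the concave function of $Q$ give $\mathcal{O}(m^{-2})$ \cite{Rote}. The difficulty is that the same levels must serve every $x$, while the kinks in $Q$ move with $x$. We know of no earlier sharp rate for this problem. Other ways of handling the volume include multitask networks for the control \cite{Yeo} and, in storage optimization, exact computation by Legendre transforms \cite{Girard}.

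\emph{Marginal values} are our main tool. They satisfy an insertion recursion which goes back to sequential assignment \cite{DLR}; see \cite[Lemma E.1]{AKK} for a recent use. We also use the fact that the marginal value can be followed along a martingale, an idea found in \cite{BD}. What we add is a pathwise control of the volume at which this martingale ends. It shows that the kinks cannot move freely over distances in $x$ shorter than $m^{-1/3}$.

We make three contributions, for Brownian factors with fixed positive volatility and Lipschitz payoffs. First, we prove that well-chosen levels give a normalized uniform error $\mathcal{O}(m^{-\gamma_d})$ on a cube, where
\begin{equation}\label{gamma}
\gamma_1=\frac53,\qquad \gamma_d=\frac{d+2}{d+1}\quad(d\ge2).
\end{equation}
Second, we build contracts with affine payoffs, and any number of dates above a constant multiple of $m$, for which no choice of levels and no spline of fixed degree does better. Thus the rate $m^{-2}$ fails already with one factor. Volatility helps in that case only: without it, the exponent is $(d+2)/(d+1)$ for all $d\ge1$. Third, for convex payoffs, we show that one max-affine network per level requires of the order of $\varepsilon^{-d/2-1/\gamma_d}$ hyperplanes in the worst case to reach accuracy $\varepsilon$. One network fitted to a partial Legendre transform requires $\mathcal{O}(\varepsilon^{-(d+1)/2})$. These results concern the representation of the continuation value at one date. We do not study training or the accumulation of errors over the dates.

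Section \ref{s1} describes the model and states the main theorem. The upper bounds are proved in Section \ref{s2} and the lower bound in Section \ref{s3}. Section \ref{s4} gives the consequences for Convex Networks.

\vspace{0.3cm}
\noindent\textbf{\textsl{Notations}.}
$\bullet$ $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_r$ is the norm of $\mathbb{L}^r([0,1]^d,\mathrm{d}x)$.

\noindent$\bullet$ $\med(a,b,c)$ is the median of three numbers, and $\mathrm{Leb}$ is the Lebesgue measure.

\noindent$\bullet$ $c$ and $C$ are positive constants which may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$.

\section{Swing options and volume interpolation}\label{s1}

\subsection{Model and marginal values}
The date under study is labelled $0$, and the remaining exercise dates are $k=1,\ldots,N$. The factors are
\[
X_k=x+\sigma W_{k/N},\qquad \sigma\in[0,1],
\]
where $W$ is a standard Brownian motion in $\R^d$. We write $\Pk$ for the transition operator of $(X_k)$ and $(\mathcal{F}_k)$ for its filtration. At date $k$, the holder buys a volume $q\in[0,1]$ and receives $q\,g_k(X_k)$, where $g_k$ is the price minus the strike. We always assume that
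\begin{equation}\label{H}
|g_k(0)|\le1,\qquad |g_k(y)-g_k(y')|\le|y-y'|,\qquad k=1,\ldots,N.
\end{equation}
The total volume must end in $[\underline Q,\overline Q]$. The two bounds are integers, and $\Delta:=\overline Q-\underline Q\in\{0,\ldots,N\}$.

It is convenient to use the remaining capacity $j=\overline Q-Q\in\R$ as the volume variable. Let $\Cc_N(y,j)=0$ for $j\in[0,\Delta]$ and $\Cc_N(y,j)=-\infty$ otherwise. The value functions $v_k$ and the \emph{continuation values} $\Cc_k$ are given by
\begin{equation}\label{dp}
v_k(y,j)=\sup_{q\in[0,1]}\big[q\,g_k(y)+\Cc_k(y,j-q)\big],\qquad \Cc_{k-1}(\cdot,j)=\Pk v_k(\cdot,j).
\end{equation}
The function $\Cc_k(y,\cdot)$ is finite on $[0,N_k]$, where $N_k:=N-k+\Delta$, and it vanishes at $0$. The following structure is well known.

\begin{Proposition}[Marginal values]\label{marg}
The function $\Cc_k(y,\cdot)$ is concave, and it is affine on $[j-1,j]$ for $j=1,\ldots,N_k$. Let $U_k(y,j)$ be its slope there, and set $U_k(y,j)=+\infty$ for $j\le0$ and $U_k(y,j)=-\infty$ for $j>N_k$. Then, for all $j\in\mathbb{Z}$,
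\begin{equation}\label{rec}
U_{k-1}(\cdot,j)=\Pk V_k(\cdot,j),\qquad V_k(y,j):=\med\big(U_k(y,j-1),\,g_k(y),\,U_k(y,j)\big).
\end{equation}
For $1\le j\le N_k$, the function $U_k(\cdot,j)$ is $1$-Lipschitz and
\[
|U_k(y,j)|\le\Gamma_k(y):=1+\E\big[|X_N|\,\big|\,X_k=y\big]\le1+|y|+\sqrt d.
\]
\end{Proposition}

\begin{proof}
We use backward induction. By \eqref{dp}, $v_k(y,\cdot)$ is the sup-convolution of $\Cc_k(y,\cdot)$ with a segment of length one and slope $g_k(y)$. Its slopes are obtained by inserting $g_k(y)$ into the non-increasing list $U_k(y,\cdot)$, so they are the $V_k(y,j)$. Taking expectations gives \eqref{rec}. The median and $\Pk$ both preserve $1$-Lipschitz functions. Finally, $\Gamma_{k-1}=\Pk\Gamma_k$, and $|g_k|\le\Gamma_k$ by Jensen's inequality.
\end{proof}

We will often use the following inequalities, in which the argument $y$ is omitted:
\begin{equation}\label{inter}
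U_k(j)\le V_k(j)\le U_k(j-1),\qquad \min\big(g_k,U_k(j-1)\big)\le V_k(j)\le\max\big(g_k,U_k(j)\big).
\end{equation}

\subsection{Interpolation error}
The function to be approximated is the normalized continuation value
\[
w(x,j):=\Cc_0(x,j)/N,\qquad x\in[0,1]^d,\quad j\in[0,N_0].
\]
A \emph{grid of size $m$} is a subdivision of $[0,N_0]$ into at most $m$ intervals, whose endpoints are called \emph{levels}. It may depend on the whole model, but not on $x$. Let $\mathcal{S}_{m,D}$ be the set of Borel functions $\hat w(x,j)$ such that, for some grid of size $m$ and every $x$, the function $\hat w(x,\cdot)$ is a polynomial of degree at most $D$ between consecutive levels. The coefficients may be arbitrary Borel functions of $x$. For $r\in[1,\infty]$, we set
\[
\mathcal{E}_r(\hat w):=\sup_{j\in[0,N_0]}\big\|w(\cdot,j)-\hat w(\cdot,j)\big\|_r,\qquad
\Lambda_m:=\min\Big(m^{\frac d{d+1}},\ \big(m/\sigma^2\big)^{\frac d3}\Big),
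\]
with $m/0=+\infty$. Our main result is the following.

\begin{theorem}[Sharp interpolation rate]\label{main}
Let $d\ge1$, $\sigma\in[0,1]$, $1\le m\le N$, $0\le\Delta\le N$ and $r\in[1,\infty]$.
\begin{enumerate}[label=(\alph*)]
\item\label{up} For all payoffs satisfying \eqref{H}, there is a grid of size $m$ on which the linear interpolant $\hat w$ of $w$ satisfies
\[
\mathcal{E}_r(\hat w)\le C\,m^{-2}\Lambda_m^{1-1/r}.
\]
The constant $C$ depends only on $d$.
\item\label{low} Let $D\ge1$. There are constants $c,C_0>0$, depending only on $d$ and $D$, with the following property. If $N\ge C_0m$, there are affine payoffs satisfying \eqref{H} for which
\[
\mathcal{E}_r(\hat w)\ge c\,m^{-2}\Lambda_m^{1-1/r}\qquad\text{for every }\hat w\in\mathcal{S}_{m,D}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For the uniform norm and for the quadratic loss, the worst-case errors have the following orders.
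\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
 & $d=1$, fixed $\sigma>0$ & $d=1$, $\sigma=0$ & $d\ge2$, any $\sigma\in[0,1]$\\
\hline
$r=\infty$ & $m^{-5/3}$ & $m^{-3/2}$ & $m^{-(d+2)/(d+1)}$\\
$r=2$ & $m^{-11/6}$ & $m^{-7/4}$ & $m^{-(3d+4)/(2d+2)}$\\
\hline
\end{tabular}
\end{center}
With one factor, the change of regime occurs at $\sigma=m^{-1/4}$. A condition such as $N\ge C_0m$ is necessary in \ref{low}, since the integer grid is exact. The payoffs in \ref{low} depend on $m$ and $N$.
\end{remark}

\section{Upper bounds through marginal values}\label{s2}

\subsection{Choice of the levels}
Let $h=\lceil N_0/m\rceil$, so that $N/m\le h\le3N/m$. We consider the \emph{blocks}
\[
I_l=[lh,(l+1)h]\cap[0,N_0],\qquad 0\le l<N_0/h.
\]
There are at most $m$ of them. Let $\omega_l(x)$ be the difference between the largest and the smallest slope of $\Cc_0(x,\cdot)$ on $I_l$, and let
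\[
S_r:=\sum_l\|\omega_l\|_r.
\]

\begin{Proposition}\label{grid}
There is a grid of size $3m$ whose linear interpolant satisfies $\mathcal{E}_r(\hat w)\le3m^{-2}S_1^{1/r}S_\infty^{1-1/r}$. Moreover, $S_1\le C$ and $S_\infty\le Cm^{d/(d+1)}$, where $C$ depends only on $d$.
\end{Proposition}

\begin{proof}
We may assume that the continuous functions $\omega_l$ are not all zero on the cube. Cut $I_l$ into
\[
1+\big\lfloor m\|\omega_l\|_1/S_1\big\rfloor+\big\lfloor m\|\omega_l\|_\infty/S_\infty\big\rfloor
\]
equal parts. This gives at most $3m$ intervals. On a part of length $\lambda$, the interpolation error of $w(x,\cdot)$ is at most $\lambda\omega_l(x)/N$. Hence $\mathcal{E}_r(\hat w)\le hS_r/(mN)\le3S_r/m^2$ for $r\in\{1,\infty\}$. H\"older's inequality gives the other values of $r$.

By Proposition \ref{marg}, the slopes are monotone in $j$ and bounded by $1+2\sqrt d$ on the cube. So $\sum_l\omega_l(x)\le C$ for every $x\in[0,1]^d$, and $S_1\le C$. Next, let $\ell=m^{-1/(d+1)}$ and let $\mathcal{N}$ be an $\ell$-net of the cube with at most $C\ell^{-d}$ points. Since $\omega_l$ is $2$-Lipschitz,
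\[
S_\infty\le\sum_l\Big(2\ell+\sum_{x\in\mathcal{N}}\omega_l(x)\Big)\le2m\ell+C\ell^{-d}\le Cm^{d/(d+1)}.\qedhere
\]
\end{proof}

\begin{remark}[ARCH models]
This proof uses only that the marginal values are bounded and Lipschitz on the cube. It therefore applies to the martingale schemes $X_k=X_{k-1}+N^{-1/2}\vartheta(X_{k-1})Z_k$, with $\vartheta$ Lipschitz and $Z_k$ independent standard Gaussian vectors. Indeed, \eqref{rec} gives $|U_0(x,j)|\le1+\E\max_k|X_k^x|$ and $|U_0(x,j)-U_0(y,j)|\le\E\max_k|X^x_k-X^y_k|\le C|x-y|$. The constants then depend on $\vartheta$.
\end{remark}

\subsection{One Brownian factor}
In this subsection, $d=1$ and $\sigma>0$. We improve the bound on $S_\infty$ by letting the factor diffuse during the first $n$ dates.

\begin{Proposition}[Local control of the kinks]\label{local}
Let $1\le n\le N$, $\delta=\sigma\sqrt{n/N}$ and $x_0\in[0,1]$. There is an absolute constant $C$ such that
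\[
\sum_l\ \sup_{|x-x_0|\le\delta}\omega_l(x)\le C\Big(1+\frac{n\delta}h\Big).
\]
\end{Proposition}

The proof needs some preparation. In this subsection, we replace the values $\pm\infty$ of $U_k$ by $\pm\Gamma_k$. Since $|g_k|\le\Gamma_k$ and $\Pk\Gamma_k=\Gamma_{k-1}$, the relations \eqref{rec} and \eqref{inter} still hold for all $j\in\mathbb{Z}$. All the functions $U_k(\cdot,j)$ and $V_k(\cdot,j)$ are now $1$-Lipschitz.

We compare $U_k$ with the list obtained by freezing the factor at $x_0$ until date $n$. Set $\bar g_k=g_k(x_0)$ and
\[
\bar U_n(j)=U_n(x_0,j),\qquad \bar U_{k-1}(j)=\med\big(\bar U_k(j-1),\bar g_k,\bar U_k(j)\big),\qquad p_j:=\bar U_0(j).
\]
The sequence $(p_j)$ is non-increasing and lies in $[-3,3]$. The function $e_k(y)=\E[|X_n-x_0|\mid X_k=y]$ is at least $|y-x_0|$, and $e_{k-1}=\Pk e_k$. The median is $1$-Lipschitz for the maximum norm, so backward induction gives
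\begin{equation}\label{frozen}
|U_k(y,j)-\bar U_k(j)|\le e_k(y)\le|y-x_0|+\delta,\qquad 0\le k\le n.
\end{equation}

Let $H_k(t)=\#\{1\le i\le k:\bar g_i\ge t\}$ and $H=H_n$. For every $L>0$,
\begin{equation}\label{bracket}
\bar U_k\big(j-H_k(p_j+L)\big)\le p_j\le\bar U_k\big(j-H_k(p_j-L)\big).
\end{equation}
To see this, suppose that $\bar U_{k-1}(i)\ge p$. By the analogue of \eqref{inter} for $\bar U$, we have $\bar U_k(i-1)\ge p$, and even $\bar U_k(i)\ge p$ if $\bar g_k<p$. By induction, $\bar U_k(j-H_k(p_j))\ge p_j$. In the same way, $\bar U_k(j-\#\{i\le k:\bar g_i>p_j\})\le p_j$. Monotonicity of $\bar U_k$ then gives \eqref{bracket}.

Finally, define the adapted non-decreasing processes
\[
R_k=\max_{0\le i\le k}|X_i-x_0|,\qquad L_k=2R_k+\delta.
\]

\begin{lemma}[Martingale representation]\label{shadow}
Let $|x-x_0|\le\delta$ and $j\in\mathbb{Z}$. There is an $\mathcal{F}_n$-measurable random variable $Y^j$ such that $\E Y^j=U_0(x,j)$, $\E(Y^j-p_j)^2\le9\delta^2$ and
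\begin{equation}\label{sandwich}
U_n\big(X_n,\,j-H(p_j+L_n)\big)\le Y^j\le U_n\big(X_n,\,j-H(p_j-L_n)\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $p=p_j$, and let $\alpha_k=j-H_k(p-L_k)$ and $\beta_k=j-H_k(p+L_k)$. Then $\alpha_k\le\beta_k$ and $\alpha_0=\beta_0=j$. We claim that
\begin{equation}\label{step}
V_k(X_k,\alpha_{k-1})\le U_k(X_k,\alpha_k),\qquad V_k(X_k,\beta_{k-1})\ge U_k(X_k,\beta_k).
\end{equation}
If $\bar g_k\ge p-L_k$, then $\alpha_k\le\alpha_{k-1}-1$, and the first inequality follows from $V_k(i)\le U_k(i-1)$. Otherwise $\alpha_k\le\alpha_{k-1}$, and \eqref{frozen} and \eqref{bracket} give
\[
g_k(X_k)\le p-L_k+R_k=p-R_k-\delta\le U_k(X_k,\alpha_k).
\]
We then use $V_k(i)\le\max(g_k,U_k(i))$.

For the second inequality, if $\bar g_k<p+L_k$, then $\beta_k\ge\beta_{k-1}$ and we use $V_k(i)\ge U_k(i)$. Otherwise $\beta_k\ge\beta_{k-1}-1$ and $g_k(X_k)\ge p+R_k+\delta\ge U_k(X_k,\beta_k)$, and we use $V_k(i)\ge\min(g_k,U_k(i-1))$. This proves \eqref{step}.

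Extend $U_k(y,\cdot)$ and $V_k(y,\cdot)$ to real indices by linear interpolation, and set $\theta_0=j$. Given $\theta_{k-1}\in[\alpha_{k-1},\beta_{k-1}]$, let $\theta_k$ be the smallest point of $[\alpha_k,\beta_k]$ such that
\[
U_k(X_k,\theta_k)=V_k(X_k,\theta_{k-1}).
\]
It exists by \eqref{step} and the intermediate value theorem. By \eqref{rec}, $Y_k:=U_k(X_k,\theta_k)$ is a martingale. Given $\mathcal{F}_{k-1}$, the variable $Y_k$ is a $1$-Lipschitz function of $X_k$, so its conditional variance is at most $\sigma^2/N$. Hence $Y_n$ has variance at most $\delta^2$. Also $|Y_0-p|\le2\delta$ by \eqref{frozen}. We take $Y^j=Y_n$.
\end{proof}

The indices in \eqref{sandwich} depend on the starting point and on the path only through $L_n$. This is what lets us treat all $x$ near $x_0$ at once.

\begin{proof}[Proof of Proposition \ref{local}]
For integers $\rho\ge1$, let $A_\rho=\{(\rho-1)\delta\le R_n<\rho\delta\}$. By Lemma \ref{shadow},
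\begin{equation}\label{split}
\omega_l(x)\le U_0(x,lh)-U_0(x,(l+1)h)=\sum_{\rho\ge1}E_{l,\rho}(x),\qquad E_{l,\rho}(x):=\E\big[(Y^{lh}-Y^{(l+1)h})\mathbf{1}_{A_\rho}\big].
\end{equation}
Let $\pi_\rho=2e^{-(\rho-2)_+^2/8}$. By Proposition \ref{gauss}, uniformly in $|x-x_0|\le\delta$,
\begin{equation}\label{dens}
\mathbb{P}(X_n\in\mathrm{d}y,\ A_\rho)\le\frac{\pi_\rho}\delta\,\mathbf{1}_{|y-x_0|\le\rho\delta}\,\mathrm{d}y,\qquad \mathbb{P}(A_\rho)\le2\rho\pi_\rho.
\end{equation}
Fix $\rho$ and set
\[
L=3\rho\delta,\qquad a_l=lh-H(p_{lh}-L),\qquad b_l=(l+1)h-H(p_{(l+1)h}+L).
\]
These quantities are deterministic and do not depend on $x$. By \eqref{bracket},
\begin{equation}\label{nest}
\Pi_l:=[p_{(l+1)h},\,p_{lh}]\subseteq\big[\bar U_n(b_l),\,\bar U_n(a_l)\big].
\end{equation}
We call $l$ \emph{regular} if $\bar U_n(a_l)-\bar U_n(b_l)\le L$.

\smallskip
\noindent\emph{Step 1: counting overlaps.} For $|y-x_0|\le L$, define
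\[
T_l(y)=\big\{t\in\R:\ U_n(y,b_l)\le t<U_n(y,a_l)\ \text{ and }\ \Pi_l\subseteq[t-2L,t+2L]\big\}.
\]
Suppose that $t\in T_l(y)$, and let $i$ be the largest integer with $U_n(y,i)>t$. It depends only on $y$ and $t$, and $a_l\le i<b_l$. Since $H$ is non-increasing, it follows that
\[
i+H(t+3L)-h<lh\le i+H(t-3L).
\]
So $t$ belongs to at most $2+\big(H(t-3L)-H(t+3L)\big)/h$ of the sets $T_l(y)$. Moreover, $|t|\le\Gamma_n(y)\le3+L$ and $\int_\R\big(H(t-3L)-H(t+3L)\big)\,\mathrm{d}t=6Ln$. Integration in $t$ gives
\begin{equation}\label{overlap}
\sum_l\mathrm{Leb}\big(T_l(y)\big)\le12+4L+\frac{6Ln}h.
\end{equation}

\noindent\emph{Step 2: regular blocks.} Let $l$ be regular and $|y-x_0|\le L$. We have $|U_n(y,\cdot)-\bar U_n|\le L$. By \eqref{nest}, the first condition in the definition of $T_l(y)$ then implies the second. On $A_\rho$ we have $L_n\le L$, so \eqref{sandwich} gives
\[
Y^{lh}-Y^{(l+1)h}\le U_n(X_n,a_l)-U_n(X_n,b_l)\le\mathrm{Leb}\big(T_l(X_n)\big).
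\]
By \eqref{dens} and \eqref{overlap},
\begin{equation}\label{reg}
\sum_{l\text{ regular}}\sup_xE_{l,\rho}(x)\le\frac{\pi_\rho}\delta\int_{|y-x_0|\le\rho\delta}\sum_l\mathrm{Leb}\big(T_l(y)\big)\,\mathrm{d}y\le C\rho^2\pi_\rho\Big(1+\frac{n\delta}h\Big).
\end{equation}

\noindent\emph{Step 3: the other blocks.} The lengths of the $\Pi_l$ sum to at most $6$, so at most $6/L$ of them exceed $L$. Suppose that $l$ is not regular and that $\Pi_l$ has length at most $L$. By \eqref{nest}, some interval of length $L$ contains $\Pi_l$ and is contained in $[\bar U_n(b_l),\bar U_n(a_l)]$. Its interior lies in $T_l(x_0)$. By \eqref{overlap} and $\delta\le1$, the total number of non-regular blocks is thus at most $C(1/\delta+n/h)$.

For every block, the Cauchy--Schwarz inequality and Lemma \ref{shadow} give
\[
E_{l,\rho}(x)\le\mathrm{Leb}(\Pi_l)\,\mathbb{P}(A_\rho)+6\delta\,\mathbb{P}(A_\rho)^{1/2}.
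\]
Therefore
\begin{equation}\label{irreg}
\sum_{l\text{ not regular}}\sup_xE_{l,\rho}(x)\le C(\rho\pi_\rho)^{1/2}\Big(1+\frac{n\delta}h\Big).
\end{equation}
We conclude by summing \eqref{reg} and \eqref{irreg} over $\rho$ in \eqref{split}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\ref{up}]
We first show that $S_\infty\le C\Lambda_m$. If $d\ge2$, or if $d=1$ and $\sigma\le m^{-1/4}$, then $\Lambda_m=m^{d/(d+1)}$ and Proposition \ref{grid} applies. In the remaining case, take $n=\lceil N(\sigma m)^{-2/3}\rceil$, noting that $1\le N(\sigma m)^{-2/3}\le N$. Cover $[0,1]$ by at most $2/\delta$ intervals of radius $\delta$ centered in $[0,1]$. Proposition \ref{local} gives
\[
S_\infty\le C\Big(\frac1\delta+\frac nh\Big)\le C\Big(\frac1\sigma\sqrt{\frac Nn}+\frac{nm}N\Big)\le C\big(m/\sigma^2\big)^{1/3}.
\]
Proposition \ref{grid} now gives the required bound with a grid of size $3m$. For $m\ge3$, we apply it with $\lfloor m/3\rfloor$ in place of $m$. For $m\le2$, it suffices that $w$ is bounded.
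\end{proof}

\section{Lower bound through moving kinks}\label{s3}
The contract has two periods. In the second, prices are deterministic and form a staircase, which puts kinks of size $a$ in the value function. The first period is short, and its prices are affine in the factors. It shifts each kink by a number of units which encodes the position of $x$. The first period must be ordered so that the noise does not blur this code.

\subsection{Construction of the contract}
Fix $D\ge1$. There are points $\zeta_i\in(-1,1)$ and weights $\lambda_i$, $0\le i\le D+1$, such that
\begin{equation}\label{func}
\sum_i|\lambda_i|=1,\qquad\sum_i\lambda_iP(\zeta_i)=0\ \text{ for all polynomials with }\deg P\le D,\qquad\kappa:=\sum_i\lambda_i|\zeta_i|>0.
\end{equation}
For instance, take a suitable multiple of the divided difference at one negative point and $D+1$ positive points. We set $\eta=\kappa/4$ and $A=d\,2^{d+18}/\eta$. In this section, constants depend only on $d$ and $D$.

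Let $M\ge4$ be the smallest power of two such that
\begin{equation}\label{MB}
B\,(M/4)^d\ge4m,\qquad\text{where}\quad B:=2\big\lceil A\max(M,\sigma^2M^{3-d})\big\rceil.
\end{equation}
Doubling $M$ multiplies $BM^d$ by a bounded factor. Hence
\begin{equation}\label{orders}
BM^d\asymp\max(M^{d+1},\sigma^2M^3)\asymp m,\qquad M^d\asymp\Lambda_m.
\end{equation}
Choose $C_0$ such that $(B+2)M^d\le C_0m$. For $N\ge C_0m$, define
\[
s=\Big\lfloor\frac N{(B+2)M^d}\Big\rfloor\ge1,\qquad K=sM^d,\qquad n=K-s,\qquad a=\frac1{2B}\le\frac1{4M}.
\]

We use the bit-interleaving code of Morton \cite{Morton}. For an integer $\nu=\sum_t\epsilon_t2^t$ written in base two, let $z(\nu)=\sum_t\epsilon_t2^{dt}$. The map
\[
Z(u)=\sum_{i=1}^d2^{i-1}z(u_i)
\]
is a bijection from $\{0,\ldots,M-1\}^d$ onto $\{0,\ldots,M^d-1\}$. For $\nu\ge1$, let $\val(\nu)$ be the largest $t$ such that $2^t$ divides $\nu$. Then $1\le z(\nu)-z(\nu-1)\le2^{d\val(\nu)}$. The payoffs are the following.
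\begin{itemize}
\item \emph{First period.} For $1\le i\le d$ and $1\le\nu<M$, there are $s\,2^{i-1}\big(z(\nu)-z(\nu-1)\big)$ dates of \emph{type} $(i,\nu)$, with payoff $g_k(y)=y_i-\nu/M$. This makes $n$ dates in all. They are arranged by non-decreasing $\val(\nu)$.
\item \emph{Second period.} For $b=1,\ldots,B$, there are $K$ dates with constant payoff $ab$. All remaining dates have payoff $0$. There are at least $K$ of these, since $N\ge(B+2)K$.
\end{itemize}
These payoffs are affine and satisfy \eqref{H}.

Let $\tau_t$ be the number of first-period dates with $\val(\nu)\le t$, divided by $N$. For $2^t<M$, we have
\begin{equation}\label{time}
\sigma^2\tau_t\le\frac{2^{d+t}}{AM^2}.
\end{equation}
For $d=1$, this follows from $\tau_t\le n/N\le1/B$ and $B\ge A\sigma^2M^2$. For $d\ge2$, we use that $M/2^{t+1}$ integers $\nu<M$ have $\val(\nu)=t$. This gives
\[
N\tau_t\le s\,2^{d-1}M\sum_{t'\le t}2^{(d-1)t'}\le s\,2^dM\,2^{(d-1)t}\le s\,2^{d+t}M^{d-1},
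\]
and \eqref{time} follows from $N\ge sBM^d$ and $B\ge AM$.

\subsection{Location of the kinks}
Call an integer $u\in\{0,\ldots,M/2-1\}$ \emph{safe} if
\[
1+|u-\nu|\ge\tfrac1{32}\,2^{3\val(\nu)/4}\qquad\text{for all }1\le\nu<M.
\]
The number of unsafe integers is at most $\sum_t\frac M{2^{t+1}}\cdot\frac2{32}\,2^{3t/4}<M/4$. So at least $M/4$ integers are safe. For $1\le b\le B/2$ and a vector $u=(u_1,\ldots,u_d)$ of safe integers, define
\[
J(b,u)=(B-b+1)K+sZ(u),\qquad \mathcal{X}(b,u)=\prod_{i=1}^d\Big[ab+\frac{u_i+1/4}M,\ ab+\frac{u_i+1/2}M\Big]\subset[0,1]^d.
\]

\begin{Proposition}[Persistence of the kinks]\label{kink}
Let $J=J(b,u)$ and $x\in\mathcal{X}(b,u)$. Then $U_0(x,j)\in[a(b-1),ab]$ for $J-s<j\le J+s$, and
\[
U_0(x,J)-U_0(x,J+1)\ge(1-\eta)a.
\]
\end{Proposition}

\begin{proof}
Call a date $k$ of type $(i,\nu)$ \emph{high} if $\nu\le u_i$, and \emph{low} otherwise. There are exactly $sZ(u)$ high dates. Let $G_k$ be the event $\{g_k(X_k)\ge ab\}$ for a high date, and the event $\{g_k(X_k)\le a(b-1)\}$ for a low date. We have
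\[
g_k(x)-ab\ge\frac{u_i-\nu+1/4}M\quad\text{(high)},\qquad a(b-1)-g_k(x)\ge\frac{\nu-u_i-3/4}M\quad\text{(low)}.
\]
Both margins are at least $(1+|u_i-\nu|)/(8M)$, hence at least $2^{3\val(\nu)/4}/(256M)$. We apply Kolmogorov's maximal inequality to each coordinate up to each time $\tau_t$. By \eqref{time},
\begin{equation}\label{good}
1-\mathbb{P}\Big(\bigcap_{k\le n}G_k\Big)\le d\sum_t\sigma^2\tau_t\,\frac{(256M)^2}{2^{3t/2}}\le\frac{d\,2^{d+16}}A\sum_{t\ge0}2^{-t/2}\le\eta.
\end{equation}

The list $U_n$ does not depend on $y$. It consists of the second-period payoffs and $\Delta$ further zeros, in non-increasing order. Let $j^*=(B-b+1)K$. Then $U_n(j)=ab$ for $j^*-K<j\le j^*$, and $U_n(j)=a(b-1)$ for $j^*<j\le j^*+K$. By \eqref{inter}, $U_n(j)\le U_k(y,j)\le U_n(j-n)$ for $k\le n$. Since $K-n=s$, we obtain
\begin{equation}\label{window}
U_k(y,j)\in[a(b-1),ab]\qquad\text{for all }y,\ \ 0\le k\le n,\ \ j^*-s<j\le j^*+K.
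\end{equation}
This proves the first claim, because $j^*\le J\le j^*+K-s$.

Let $j_k$ be $j^*$ plus the number of high dates in $\{k+1,\ldots,n\}$, so that $j_0=J$. Set
\[
\psi_k(y)=U_k(y,j_k)-U_k(y,j_k+1),
\]
so that $\psi_n=a$. Both $j_k$ and $j_k+1$ lie in the range of \eqref{window}. On $G_k$, the payoff $g_k(X_k)$ is therefore inserted above both entries if $k$ is high, and below both if $k$ is low. In either case,
\[
V_k(X_k,j_{k-1})-V_k(X_k,j_{k-1}+1)=\psi_k(X_k)\qquad\text{on }G_k.
\]
The left-hand side is always non-negative. By \eqref{rec}, $\psi_{k-1}(X_{k-1})\ge\E[\mathbf{1}_{G_k}\psi_k(X_k)\mid\mathcal{F}_{k-1}]$. Iterating and using \eqref{good} gives $\psi_0(x)\ge(1-\eta)a$.
\end{proof}

\begin{Proposition}\label{windows}
For this contract, there are at least $2m$ open intervals in $[N/8,N]$, no point belonging to more than two of them, with the following property. If $I$ is one of these intervals and $\hat w(x,\cdot)$ is a polynomial of degree at most $D$ on $I$ for every $x$, then $\mathcal{E}_r(\hat w)\ge c\,m^{-2}\Lambda_m^{1-1/r}$.
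\end{Proposition}

\begin{proof}
We take the intervals $(J-s,J+s)$ with $J=J(b,u)$. Their centers are distinct multiples of $s$, because $Z$ is injective and $sZ(u)<K$. By \eqref{MB}, there are at least $(B/2)(M/4)^d\ge2m$ of them. They satisfy $J-s\ge BK/2\ge N/8$ and $J+s\le(B+1)K\le N$.

Let $x\in\mathcal{X}(b,u)$. By Proposition \ref{kink}, the slopes of $\Cc_0(x,\cdot)$ are within $\eta a$ of $ab$ on $(J-s,J)$, and within $\eta a$ of $a(b-1)$ on $(J,J+s)$. Hence, for $|\zeta|\le1$,
\[
\Big|\Cc_0(x,J+s\zeta)-\Cc_0(x,J)-a\big(b-\tfrac12\big)s\zeta+\tfrac12as|\zeta|\Big|\le\eta as.
\]
If $\hat w(x,\cdot)$ is a polynomial of degree at most $D$ on $(J-s,J+s)$, then \eqref{func} yields
\[
\sum_i|\lambda_i|\,\big|(w-\hat w)(x,J+s\zeta_i)\big|\ge\Big(\frac\kappa2-\eta\Big)\frac{as}N=\frac{\kappa as}{4N}.
\]
The box $\mathcal{X}(b,u)$ has volume $(4M)^{-d}$. Taking $\mathbb{L}^r$ norms and using \eqref{orders}, we get
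\[
\mathcal{E}_r(\hat w)\ge\frac{\kappa as}{4N}(4M)^{-d/r}\ge c\,\frac{M^{d(1-1/r)}}{(BM^d)^2}\ge c\,m^{-2}\Lambda_m^{1-1/r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\ref{low}]
A grid of size $m$ has at most $m-1$ interior levels. They meet at most $2m-2$ of the intervals of Proposition \ref{windows}, so one of these intervals contains no level.
\end{proof}

\begin{remark}
The proof uses only capacities $j\in[0,N]$. All of them are reachable if $\overline Q=N$ and at least $N$ exercise dates have already passed.
\end{remark}

\section{Application to Convex Networks}\label{s4}
Assume now that the payoffs are convex. By \eqref{dp}, each $w(\cdot,j)$ is convex, and by Proposition \ref{marg} it is $2$-Lipschitz. We use the max-affine version of the networks of \cite{LPY}, and measure its size by its number of hyperplanes. The linear \emph{scrambling} layers of \cite{LPY} do not enlarge this class of functions. An \emph{interpolated family} consists of a grid and one such network per level, joined by linear interpolation in $j$. Its size is the total number of hyperplanes.

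\begin{theorem}[Number of hyperplanes]\label{nets}
Fix $d\ge1$ and $\sigma\in(0,1]$, and let $\gamma_d$ be given by \eqref{gamma}. The following hold for small enough $\varepsilon>0$, with constants depending only on $d$ and $\sigma$.
\begin{enumerate}[label=(\alph*)]
\item For all convex payoffs satisfying \eqref{H}, some interpolated family of size at most $C\varepsilon^{-d/2-1/\gamma_d}$ has error $\mathcal{E}_\infty\le\varepsilon$.
\item If $\Delta=0$ and $N\ge C\varepsilon^{-1/\gamma_d}$, there are convex payoffs satisfying \eqref{H} for which every interpolated family with $\mathcal{E}_\infty\le\varepsilon$ has size at least $c\,\varepsilon^{-d/2-1/\gamma_d}$.
\item For all convex payoffs satisfying \eqref{H}, there is one max-affine network $\Phi$ on $\R^{d+1}$, with at most $C\varepsilon^{-(d+1)/2}$ hyperplanes, such that
\[
\hat w(x,j):=\min_{|p|\le1+2\sqrt d}\big[\Phi(x,p)+pj/N\big]
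\]
satisfies $\mathcal{E}_\infty(\hat w)\le\varepsilon$. This function is convex in $x$ and concave in $j$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\gamma_d<2$, the bound in (c) is polynomially smaller than the bound in (b) in every dimension. The exponents are $1$ and $11/10$ for one factor, and $3/2$ and $7/4$ for two. Part (c) combines two classical facts: partial conjugation turns a convex-concave function into a convex one \cite[Section 33]{Rock}, and Theorem \ref{dudley}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{nets}]
(a) By Theorem \ref{main}\ref{up}, a grid of size $m\le C\varepsilon^{-1/\gamma_d}$ has interpolation error at most $\varepsilon/2$. If the required $m$ exceeds $N$, we use the integer grid instead. At each level, Theorem \ref{dudley} gives a network with error $\varepsilon/2$ and at most $C\varepsilon^{-d/2}$ hyperplanes.

(b) Take the payoffs $g_k$ of Section \ref{s3}, with $D=1$ and $m=\lfloor c_1\varepsilon^{-1/\gamma_d}\rfloor$. We choose $c_1$ so small that the bound of Proposition \ref{windows} exceeds $2\varepsilon$ for $r=\infty$. Set
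\[
\phi_k(y)=\frac1{\sqrt{1+d}}\,\E\Big[\sqrt{1+|X_N|^2}\ \Big|\ X_k=y\Big],\qquad g_k'=\frac{g_k+\phi_k}2.
\]
The payoffs $g_k'$ are convex and satisfy \eqref{H}. Since $\Delta=0$ and $\Pk\phi_k=\phi_{k-1}$, recursion \eqref{rec} shows that their marginal values are $(U_k+\phi_k)/2$. Their normalized continuation value is therefore
\[
w'(x,j)=\tfrac12w(x,j)+\frac j{2N}\,\phi_0(x).
\]
The added term is linear in $j$. So an interpolated family within $\varepsilon$ of $w'$ has a level in each interval of Proposition \ref{windows}. It thus has at least $m$ levels in $[N/8,N]$.

The Hessian of $\sqrt{1+|y|^2}$ is at least $(1+|y|^2)^{-3/2}$ times the identity. Hence, at each of these levels, $w'(\cdot,j)$ is $c$-strongly convex on the cube. Suppose that the same hyperplane of the network is active at two points $x,x'$ of the cube. It is then active at their midpoint, and comparing the three values gives $|x-x'|^2\le C\varepsilon$. Each hyperplane is thus active on a volume at most $C\varepsilon^{d/2}$, and each of these $m$ networks has at least $c\,\varepsilon^{-d/2}$ hyperplanes.

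(c) Define
\[
F(x,p)=\max_{j\in[0,N_0]}\big[w(x,j)-pj/N\big].
\]
This function is jointly convex, and it is $2$-Lipschitz in each of $x$ and $p$. For $x\in[0,1]^d$, the function $\Cc_0(x,\cdot)$ is concave with slopes bounded by $1+2\sqrt d$. Taking for $p$ a slope adjacent to $j$ shows that
\[
w(x,j)=\min_{|p|\le1+2\sqrt d}\big[F(x,p)+pj/N\big].
\]
We take for $\Phi$ the approximation of $F$ given by Theorem \ref{dudley} in dimension $d+1$. The function $\hat w$ is convex in $x$ as a partial minimum of a convex function, and concave in $j$ as a minimum of affine functions.
\end{proof}

\subsubsection*{Practitioner's corner: when equally spaced levels suffice}
The contracts of Section \ref{s3} have forward curves with steps, and some irregularity in time is needed. Suppose that $\Delta=0$ and $|\Pk g_{k+1}-g_k|\le\mu/N$ for $1\le k<N$. By \eqref{rec}, the largest entry of the list $U_k(y,\cdot)$ is at least $\Pk g_{k+1}(y)$, and the smallest is at most $\Pk g_{k+1}(y)$. Inserting $g_k(y)$ therefore either splits a gap between consecutive entries or creates a gap of size at most $\mu/N$. By induction, all gaps are at most $\mu/N$. The endpoints of the blocks $I_l$ then give $\mathcal{E}_\infty\le9\mu/m^2$ in every dimension.

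\appendix
\section{Auxiliary results}

\begin{theorem}[Max-affine approximation, see \cite{Dudley,BGS}]\label{dudley}
Let $f$ be convex and Lipschitz on a compact box of $\R^q$, and let $0<\varepsilon\le1$. There is a maximum of at most $C\varepsilon^{-q/2}$ affine functions which is within $\varepsilon$ of $f$ on the box. The constant $C$ depends only on $q$, the box and the Lipschitz constant.
\end{theorem}

\begin{Proposition}\label{gauss}
Let $d=1$, $\delta=\sigma\sqrt{n/N}>0$, $|x-x_0|\le\delta$ and $R_n=\max_{k\le n}|X_k-x_0|$. For every $\rho\ge1$,
\[
\mathbb{P}\big(X_n\in\mathrm{d}y,\ R_n\ge(\rho-1)\delta\big)\le2\delta^{-1}e^{-(\rho-2)_+^2/8}\,\mathrm{d}y.
\]
\end{Proposition}

\begin{proof}
The density of $X_n$ is at most $\delta^{-1}e^{-(y-x)^2/(2\delta^2)}$. This settles the case $|y-x|\ge(\rho-2)_+\delta/2$. For the other values of $y$, write $X_k=x+\frac kn(X_n-x)+\delta\,\xi_{k/n}$, where $\xi$ is a standard Brownian bridge independent of $X_n$. Then $R_n\le\delta+|X_n-x|+\delta\max|\xi|$. Given $X_n=y$, the event $R_n\ge(\rho-1)\delta$ therefore requires $\max|\xi|\ge(\rho-2)/2$, which has probability at most $2e^{-(\rho-2)^2/2}$.
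\end{proof}

\end{document}
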